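# The Modulus of Continuity of the p-Laplace Obstacle Problem with Respect to the Obstacle

Claude

*Autonomous unpublished manuscript*

## Introduction

This paper determines how far the solution of the inequality

$$u\in K_\psi:\quad \langle-\Delta_pu-f,\,v-u\rangle\ge0\qquad\text{for all }v\in K_\psi \tag{1}$$

can move when the obstacle $\psi$ is perturbed. Here $\Omega\subset\mathbb R^n$ is bounded and open, $E$ is a relatively closed subset of $\Omega$, $1<p<\infty$, $\psi\in W_0^{1,p}(\Omega)$, the load $f$ belongs to the dual space, and

$$K_\psi=\{v\in W_0^{1,p}(\Omega): v\ge\psi\text{ on }E\}.$$

We write $u=S_f\psi$, $S=S_0$ and $\|v\|=\|\nabla v\|_{L^p}$.

Mosco (*15*, Section 3, Corollary 3) proved, for a general class of monotone operators, that strong convergence of the obstacles implies strong convergence of the solutions. For (1), a standard energy argument improves this to Hölder continuity on bounded sets, with exponent $\min(p/2,2/p)$. That argument ignores both the dimension and the maximum principle, by which $S$ is Lipschitz in the uniform norm. We ask whether it can be improved further.

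For $0<t\le1/2$, let

$$m(t)=\sup\{\|S\psi-S\chi\|:\ \|\psi\|\le1,\ \|\chi\|\le1,\ \|\psi-\chi\|\le t\}.$$

We prove that, if $E$ has an interior point, $m(t)$ lies between two positive multiples of

$$\omega(t)=\begin{cases}t,& n=1\ \text{ or }\ p=2,\\ t^{p/2},& n\ge2,\ p<2,\\ t^{2/p},& n\ge3,\ p>2,\\ t^{2/p}\,(\log 1/t)^{-1/p},& n=2,\ p>2.\end{cases}\tag{2}$$

Thus the Hölder exponent cannot be improved in any dimension $n\ge2$. In the plane, for $p>2$ and zero load, there is nevertheless a gain, and it is exactly the logarithmic factor in (2).

Section 1 contains the source of this gain, a weak-type gradient estimate for the linearized equation on an arbitrary bounded plane open set. In Section 2 we state the upper bound as Theorem A and the lower bound as Theorem B. Both are proved in Section 3. Theorem C of Section 4 shows that the gain is lost if the load may vary in a neighbourhood of zero. Known facts and earlier work are collected in Section 0.

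## 0. Preliminary Remarks

### 1. *Notation*

We write $\lesssim$ for inequality up to a constant, $\asymp$ for two such inequalities, and $p'=p/(p-1)$. Functions of $W_0^{1,p}$ are extended by zero. Inequalities on $E$ hold quasi-everywhere, hence everywhere if $p>n$. The ball of radius $r$ about the origin is $B_r$, and $\lambda B$ is the concentric dilate of a ball $B$.

Put $A(\xi)=|\xi|^{p-2}\xi$ and $V(\xi)=|\xi|^{(p-2)/2}\xi$. With $W=(|\xi|+|\xi'|)^{p-2}$ one has the familiar estimates

$$\begin{gathered}(A(\xi)-A(\xi'))\cdot(\xi-\xi')\asymp|V(\xi)-V(\xi')|^2\asymp W|\xi-\xi'|^2,\\ |A(\xi)-A(\xi')|\lesssim W|\xi-\xi'|.\end{gathered}\tag{0.1}$$

### 2. *Properties of Inequality (1)*

A function $u\in K_\psi$ solves (1) if and only if its *reaction* $\mu=-\Delta_pu-f$ is nonnegative on the cone $K_0$ and $\langle\mu,u-\psi\rangle=0$. The reaction is then a positive measure supported in $E$. For $\lambda>0$ we have $S_{\lambda^{p-1}f}(\lambda\psi)=\lambda S_f\psi$.

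We use the following comparison properties; see (*9*, Chapter 3). If $\psi\le\chi+c$ with a constant $c\ge0$, then $S_f\psi\le S_f\chi+c$. The minimum of two $p$-supersolutions is a $p$-supersolution. If $\theta\in W_0^{1,p}(\Omega)$ is a $p$-supersolution, then $\theta\ge0$ and $S\theta\le\theta$.

A nonconstant $p$-harmonic function on a connected plane open set is $C^1$, has isolated critical points, and is smooth away from them; see Manfredi (*12*).

### 3. *References for the Dependence on the Obstacle*

The qualitative theory begun in (*15*) was developed by Attouch–Picard (*2*) and Dal Maso (*8*). The case $p=2$ of (2) is classical; see, for instance, Dall'Aglio (*7*, Section 5). The case $n=1$ is elementary. The exponent $\min(p/2,2/p)$ is familiar from metric projections in $L^p$, see Björnestål (*3*), and we claim no novelty for the corresponding upper bound. To our knowledge, its optimality for the obstacle problem and the logarithmic improvement in the plane are new.

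Several ideas are borrowed.

- Our examples adapt the arrays of small obstacles and holes of Carbone–Colombini (*5*) and Cioranescu–Murat (*6*).
- The description of the derivative of $S$ as a projection goes back, for linear operators, to Mignot (*14*).
- That $\log|\nabla u|$ solves a uniformly elliptic equation when $u$ is $p$-harmonic in the plane is known; see Alessandrini (*1*).
- The logarithmic bound (1.3) for positive measures in $H^{-1}$ is used in the theory of vortex sheets; see Majda (*11*) and Tadmor (*16*).
- The covering argument in Lemma 1.3 follows Caffarelli–Peral (*4*).

Higher integrability of gradients up to the boundary requires a thickness condition on the complement, as in Kilpeläinen–Koskela (*10*). No such condition is available for our linearized problem.

## 1. A Weak-Type Estimate in the Plane

In this section $a$ is a measurable symmetric matrix field on $\mathbb R^2$ with $I\le a\le\Lambda I$, the set $G\subset\mathbb R^2$ is bounded and open, and $\ell$ is smooth near $\overline G$, with

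$$\operatorname{div}(a\nabla\ell)=0\quad\text{in }G.\tag{1.1}$$

Expressions containing as a factor a function of $H_0^1(G)$, or its gradient, are zero outside $G$. In Subsections 1 and 2, constants depend only on $\Lambda$ unless indicated otherwise.

By Meyers' theorem (*13*), there is $q\in(2,4)$, depending only on $\Lambda$, with the following property. For every disc $B$ and for $r=q,q'$, the operator $\operatorname{div}a\nabla$ is an isomorphism from $W_0^{1,r}(B)$ onto $W^{-1,r}(B)$, and its inverse is bounded in terms of $\Lambda$ and $B$. We fix $\alpha$ with $q'<\alpha<2$.

### 1. *Admissible Functions*

**Definition 1.1.** A nonnegative $Z\in H_0^1(G)$ is *admissible* in an open set $D\subset\mathbb R^2$ if, for some measurable function $c$ with $|c|\le1$, the field $X=a\nabla Z+cZa\nabla\ell$ satisfies

$$\nu:=\operatorname{div}X\ge\tfrac12Z|\nabla\ell|^2\quad\text{as distributions in }D.\tag{1.2}$$

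We then put $H=|\nabla Z|+Z|\nabla\ell|$.

The set $D$ need not lie in $G$. The distribution $\nu$ is a positive measure on $D$. The definition is invariant under translations and dilations of the plane, and under multiplication of $Z$ by positive constants.

**Lemma 1.1.** *Let $j\in\{1,2\}$. Suppose that a field $Y\in L^{q'}(B_{j+1})$ satisfies*

$$\operatorname{curl}Y=m_1,\qquad\operatorname{div}(aY)=m_2+\operatorname{div}(\Phi_1+\Phi_2),$$

*where $m_1,m_2$ are finite measures. Let $\delta$ be the sum of their total variations and $\|\Phi_2\|_{q'}$. Then $Y=Y_1+Y_2$ on $B_j$, with*

$$\|Y_1\|_q\lesssim\|Y\|_{q'}+\|\Phi_1\|_q+\delta,\qquad\|Y_2\|_{q'}\lesssim\delta.$$

*Proof.* Since $q'<2$, convolution with $x/(2\pi|x|^2)$ and with its rotation gives fields $R_1,R_2$ of norm $\lesssim\delta$ in $L^{q'}(B_{j+1})$, with $\operatorname{curl}R_1=m_1$ and $\operatorname{div}R_2=m_2$. Write $Y=\nabla y+R_1$, with $y$ of mean zero, and put $\Phi_3=\Phi_2+R_2-aR_1$. If $\zeta\in C_0^\infty(B_{j+1})$ equals 1 on $B_j$, then

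$$\operatorname{div}(a\nabla(\zeta y))=\operatorname{div}(ya\nabla\zeta+\zeta\Phi_1)+(a\nabla y-\Phi_1-\Phi_3)\cdot\nabla\zeta+\operatorname{div}(\zeta\Phi_3).$$

Because $q<4$, we have $W^{1,q'}\subset L^q$ and $L^{q'}\subset W^{-1,q}$. The first two terms therefore have norm $\lesssim\|Y\|_{q'}+\|\Phi_1\|_q+\delta$ in $W^{-1,q}$. The last has norm $\lesssim\delta$ in $W^{-1,q'}$. Meyers' theorem gives the decomposition. ∎

**Lemma 1.2.** *For each $R>0$ there is $\eta=\eta(R,\Lambda)>0$ such that, if $Z$ is admissible in $B_4$, $\int_{B_4}H^\alpha\le1$ and $\nu(B_4)\le\eta$, then*

$$|\{x\in B_1:H>R\}|\lesssim R^{-q}.$$

*Proof.* We may assume $R\ge1$ and $\eta\le1$. All sets below are taken inside $B_4$, and $o(1)$ refers to $\eta\to0$, uniformly in the other data. Let $z$ be the mean of $Z$ on $B_4$, and let $K=\eta^{-1/2}$. By Hölder's inequality, $H$ has norm $o(1)$ in $L^{q'}$ on every set of measure $\lesssim1/K$.

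We first show that, on $B_2$,

$$Z\nabla\ell=\Phi_1+\Phi_2,\qquad\|\Phi_1\|_q\lesssim1,\quad\|\Phi_2\|_{q'}=o(1).$$

Suppose $z\le K$. Poincaré's inequality gives $|\{Z>2K\}|\lesssim1/K$, and (1.2) gives $\int_{\{Z\le2K\}}Z^2|\nabla\ell|^2\le4K\eta=o(1)$. So we can take $\Phi_1=0$.

Suppose $z>K$. Choose a function $h$ with $0\le h(\tau)\le\tau$ and $|h'|\le3$, equal to $\tau$ on $[z/2,3z/2]$ and to zero outside $[z/4,2z]$. The field $Y=h(Z)\nabla\ell$ satisfies $|Y|\le H$. By Poincaré's inequality it differs from $Z\nabla\ell$ only on a set of measure $\lesssim1/K$.

Let $\zeta\in C_0^\infty(B_4)$, $0\le\zeta\le1$, equal 1 on $B_3$. Testing $\operatorname{div}X=\nu$ with mollifications of $\zeta(2z-Z)_+$, we get

$$\int_{\{Z<2z\}}\zeta X\cdot\nabla Z\le2z\eta+2z\int|X||\nabla\zeta|\lesssim z.$$

Now $X\cdot\nabla Z\ge\frac12|\nabla Z|^2-CZ^2|\nabla\ell|^2$. Hence, by (1.2),

$$\int_{B_3\cap\{Z<2z\}}|\nabla Z|^2\lesssim z,\qquad\int_{\{Z>z/4\}}|\nabla\ell|^2\le\frac{8\eta}{z}.$$

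Since $h(Z)\in H_0^1(G)$, (1.1) shows that $\operatorname{div}(aY)$ and $\operatorname{curl}Y$ are functions on $\mathbb R^2$, bounded by $C|\nabla h(Z)||\nabla\ell|$. Their norms in $L^1(B_3)$ are therefore $\lesssim\sqrt\eta$. Lemma 1.1 gives the asserted decomposition.

In both cases $\operatorname{div}(a\nabla Z)=\nu-\operatorname{div}(ca\Phi_1+ca\Phi_2)$ in $B_2$. By Lemma 1.1, $\nabla Z$ has a decomposition of the same kind on $B_1$. Chebyshev's inequality now gives $|B_1\cap\{H>R\}|\lesssim R^{-q}+o(1)$. ∎

**Lemma 1.3.** *Let $Z$ be admissible in a disc $2B$. If $T\subset B$ is measurable and $|T|\le\sigma|B|$, where $0<\sigma\le1/2$, then*

$$\int_TH\lesssim\Big(\frac{|T|}{\log(1/\sigma)}\Big)^{1/2}\|H\|_{L^2(2B)}.$$

*Proof.* Normalize so that $2B=B_1$ and $\|H\|_{L^2(B_1)}=1$. Put

$$\vartheta(x)=(1-|x|)_+,\qquad H_*=\vartheta H,\qquad\nu_*=\vartheta\nu,\qquad\lambda(\tau)=|\{H_*>\tau\}|.$$

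Testing $\operatorname{div}X=\nu$ with $(\vartheta-\delta)_+\zeta$ and letting $\delta\to0$, we see that $\nu_*$ is a finite positive measure of norm $\lesssim1$ in $H^{-1}(\mathbb R^2)$. The square of this norm is the energy of $\nu_*$ for the Bessel kernel, which is positive and at least $(2\pi)^{-1}\log(1/|x|)$. Thus, for disjoint discs $D_i$ of diameter at most $d<1$,

$$\sum_i\nu_*(D_i)^2\lesssim\frac1{\log(1/d)}.\tag{1.3}$$

We shall deduce that

$$\lambda(\tau)\lesssim\frac1{\tau^2\log\tau},\qquad\tau\ge2.\tag{1.4}$$

Fix $R\ge1$ and $\tau\ge\tau_0:=\max(R,80^2)$. For almost every $x$ with $H_*(x)>R\tau$, there is a largest radius $r$ for which the mean of $H_*^\alpha$ on $B(x,r)$ equals $\tau^\alpha$. Hölder's inequality gives $\tau r\le\vartheta(x)+r$, so $r\le2\vartheta(x)/\tau$. In particular $B(x,20r)\subset B_1$, and $\vartheta$ lies between $\vartheta(x)/2$ and $2\vartheta(x)$ on that disc.

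By Vitali's lemma, choose disjoint discs $D_i=B(x_i,r_i)$ of this kind such that the $5D_i$ cover almost all of $\{H_*>R\tau\}$. The choice of the radii gives

$$\sum_i|D_i|\lesssim\tau^{-\alpha}\int_{\{H_*>\tau/2\}}H_*^\alpha,$$

and the mean of $H_*^\alpha$ on $20D_i$ is at most $\tau^\alpha$.

Map $20D_i$ onto $B_4$ and divide $Z$ by $C_0r_i\tau/\vartheta(x_i)$. For a suitable constant $C_0\ge2$, the new function satisfies $\int_{B_4}H^\alpha\le1$. Let $\eta$ be the number that Lemma 1.2 associates with $R/C_0$. If $\nu_*(20D_i)\le\eta\tau r_i$, that lemma applies and gives

$$|5D_i\cap\{H_*>R\tau\}|\lesssim R^{-q}|D_i|.$$

The remaining discs $20D_i$ have diameter at most $80/\tau$ and satisfy $r_i<\nu_*(20D_i)/(\eta\tau)$. By a second use of Vitali's lemma and by (1.3), their union has measure at most $C_R/(\tau^2\log\tau)$. Therefore

$$\lambda(R\tau)\le CR^{-q}\tau^{-\alpha}\int_{\{H_*>\tau/2\}}H_*^\alpha+\frac{C_R}{\tau^2\log\tau}.\tag{1.5}$$

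For $j\ge1$ put $L_j(\tau)=\min(\log\tau,j)$ and $N_j=\sup_{\tau\ge2}\tau^2L_j(\tau)\lambda(\tau)$. By Chebyshev's inequality, $N_j\le j$. Since $\alpha<2$, the integral in (1.5) is $\lesssim N_j\tau^{\alpha-2}/L_j(\tau)$. Also $L_j(R\tau)\le2L_j(\tau)$. Using Chebyshev's inequality for arguments below $R\tau_0$, we obtain

$$N_j\le CR^{2-q}N_j+C_R'.$$

Choose $R$ with $CR^{2-q}\le1/2$ and let $j\to\infty$. This proves (1.4).

On $B$ we have $H\le2H_*$. Hence $\int_TH\lesssim\tau|T|+1/(\tau\log\tau)$ for all $\tau\ge2$. If $0<|T|\le1/100$, take $\tau=(|T|\log(1/|T|))^{-1/2}$ and use $|T|\le\sigma$. If $|T|>1/100$, the Schwarz inequality suffices. ∎

### 2. *A Degenerate Linear Equation*

For $k\in\mathbb Z$ let $\rho_k=1/\cosh((\ell-k)/4)$. No bound on $\ell$ enters the following estimate.

**Proposition 1.1.** *Let $F\in L^2(G;\mathbb R^2)$, and let $w\in H_0^1(G)$ solve*

$$\operatorname{div}(e^{2\ell}a\nabla w+e^\ell F)=0.\tag{1.6}$$

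*Let $T\subset G$ be a measurable set on which $|\ell-k|\le1$ and $e^\ell|\nabla w|>\tau>0$. Then $\tau^2|T|\lesssim\int\rho_k^2|F|^2$. Moreover, for each $\sigma\in(0,1/2]$ there is an open set $D$ with $|D|\le4|T|/\sigma$ such that*

$$\tau^2|T|\lesssim\int_{D\cap G}\rho_k^2|F|^2+\frac1{\log(1/\sigma)}\int_G\rho_k^2|F|^2.$$

*Proof.* Regard $\rho=\rho_k$ and $b=e^\ell\rho$ as functions of $\ell$. Then

$$|\rho'|\le\tfrac14\rho,\qquad\tfrac34b\le b'\le\tfrac54b,\qquad2b'-b''=b(1-\rho''/\rho)\ge\tfrac{15}{16}b.$$

Write $\|Y\|_a^2=\int aY\cdot Y$. Testing (1.1) with $b^2w^2$ gives $\|bw\nabla\ell\|_a\le\frac43\|b\nabla w\|_a$. Testing (1.6) with $\rho^2w$ then gives $\frac13\|b\nabla w\|_a^2\lesssim\|\rho F\|_2\|b\nabla w\|_a$. Thus

$$\|b\nabla w\|_2+\|bw\nabla\ell\|_2\lesssim\|\rho F\|_2.\tag{1.7}$$

This proves the first assertion, since $\rho\asymp1$ on $T$.

Assume $|T|>0$. About each density point of $T$ take the largest disc $B$ with $|T\cap B|=\sigma|B|$. Select discs $B^i$ of this kind such that the $2B^i$ are disjoint and the $10B^i$ cover almost all of $T$. Put $D=\bigcup2B^i$ and $T'=T\cap\bigcup B^i$. Then $|D|=4|T'|/\sigma$, and by maximality $|T|\le100|T'|$.

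Write $w=w_1+w_2$, where $w_1$ and $w_2$ solve (1.6) with data $F1_D$ and $F1_{G\setminus D}$. We claim that $Z=b|w_2|$ is admissible in $D$.

Let $0\le\zeta\in C_0^\infty(D)$. As in Kato's inequality, test the equation for $w_2$ with $\zeta be^{-2\ell}\max(-1,\min(w_2/\delta,1))$, drop the nonnegative term, and let $\delta\to0$. We get

$$\int a\nabla|w_2|\cdot\big(b\nabla\zeta+\zeta(b'-2b)\nabla\ell\big)\le0.$$

Add (1.1) tested with $\zeta(2b-b')|w_2|$. The result is

$$\int X\cdot\nabla\zeta+\int\zeta(2b'-b'')|w_2|\,a\nabla\ell\cdot\nabla\ell\le0,$$

where

$$X=ba\nabla|w_2|+(2b-b')|w_2|a\nabla\ell=a\nabla Z-2(\rho'/\rho)Za\nabla\ell.$$

This proves the claim.

We have $b|\nabla w_2|\lesssim H$, and $\|H\|_2\lesssim\|\rho F\|_2$ by (1.7). Apply (1.7) to $w_1$ and Lemma 1.3 in each $2B^i$. By the Schwarz inequality,

$$\tau|T'|\lesssim\int_{T'}b|\nabla w_1|+\sum_i\int_{T\cap B^i}H\lesssim|T'|^{1/2}\Big(\|\rho F1_D\|_2+\frac{\|\rho F\|_2}{\sqrt{\log(1/\sigma)}}\Big).\qquad∎$$

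*Remark 1.1.* Take $\ell=0$, $k=0$ and $\sigma=1/\tau$. If $|G|\le1$ and $\|F\|_r\le1$ for some $r>2$, the proposition and Hölder's inequality give $|\{|\nabla w|>\tau\}|\le C(\Lambda,r)/(\tau^2\log\tau)$ for $\tau\ge2$. This holds with no assumption on $\partial G$.

### 3. *The Linearized p-Laplace Equation*

Let $p>2$, and let $u$ be $p$-harmonic without critical points near $\overline G$. On $G$ put

$$g=|\nabla u|,\qquad\mathbf e=\nabla u/g,\qquad a=I+(p-2)\,\mathbf e\otimes\mathbf e,\tag{1.8}$$

so that $DA(\nabla u)=g^{p-2}a$. Put $a=I$ outside $G$.

**Proposition 1.2.** *Suppose that $\|g\|_{L^p(G)}\le1$ and $\|\nabla\varphi\|_{L^p(G)}\le t\le1/2$. If $w\in H_0^1(G)$ solves $\operatorname{div}(g^{p-2}a\nabla(w+\varphi))=0$, then*

$$\int_G\min\big(|\nabla w|^p,\ g^{p-1}|\nabla w|\big)\le C(p)\,\frac{t^2}{\log(1/t)}.\tag{1.9}$$

*Proof.* Locally write $\mathbf e=(\cos\theta,\sin\theta)$, and let $\perp$ denote rotation by $\pi/2$. The equations $\operatorname{curl}(g\mathbf e)=0$ and $\operatorname{div}(g^{p-1}\mathbf e)=0$ read

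$$\mathbf e^\perp\cdot\nabla\log g=\mathbf e\cdot\nabla\theta,\qquad(p-1)\,\mathbf e\cdot\nabla\log g=-\mathbf e^\perp\cdot\nabla\theta.$$

Together they say that $a\nabla\log g=(\nabla\theta)^\perp$. Hence $\ell=\frac{p-2}2\log g$ satisfies (1.1), with the same matrix $a$ that occurs in the equation for $w$. That equation is (1.6) with $F=e^\ell a\nabla\varphi$, and $\|F\|_2\lesssim t$ by Hölder's inequality.

Put

$$T_k=\{k\le\ell<k+1,\ |\nabla w|>g\},\qquad\tau_k=e^{kp/(p-2)},\qquad J=\sum_k\tau_k^2|T_k|.$$

On $T_k$ we have $e^\ell|\nabla w|>g^{p/2}\ge\tau_k$ and $g^p\lesssim\tau_k^2$. Since $\sum_k\rho_k^2\lesssim1$, Proposition 1.1 gives $J\lesssim t^2$. With $\sigma=t$, it also gives sets $D_k\subset G$ such that $|D_k|\le4|T_k|/t$ and

$$J\lesssim\sum_k\int_{D_k}\rho_k^2g^{p-2}|\nabla\varphi|^2+\frac{t^2}{\log(1/t)}.$$

Define $R$ by $e^{2Rp/(p-2)}=t^{-1/2}$. The parts of the $D_k$ where $\ell>k+R$ contribute $\lesssim e^{-R/2}t^2=t^{2+(p-2)/(8p)}$ to the sum. On the other parts $g^p\le t^{-1/2}\tau_k^2$, so by Hölder's inequality their contribution is at most

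$$\Big(\sum_kt^{-1/2}\tau_k^2|D_k|\Big)^{(p-2)/p}\Big(\sum_k\int\rho_k^p|\nabla\varphi|^p\Big)^{2/p}\lesssim(t^{-3/2}J)^{(p-2)/p}t^2\lesssim t^{2+(p-2)/(2p)}.$$

Thus $\int_{\{|\nabla w|>g\}}g^p\lesssim J\lesssim t^2/\log(1/t)$.

Apply this to $\varphi/\tau$ when $t/\tau\le1/2$, and use $\int g^p\le1$ otherwise. For all $\tau>0$ we find

$$\int_{\{|\nabla w|>\tau g\}}g^p\lesssim\frac{t^2}{\tau^2\log(e+\tau/t)}.$$

Integration against $d\min(\tau^p,\tau)$ turns the left side into that of (1.9). The range $\tau<\sqrt t$ contributes $\lesssim t^{2+(p-2)/2}$. The rest contributes $\lesssim t^2/\log(1/t)$, because $\tau^{-2}$ is integrable for this measure. ∎

## 2. Zero Load, Exact Modulus

We return to inequality (1) in $\mathbb R^n$, with $f=0$ and with $\omega$ given by (2).

**Theorem A.** *Let $\Omega$ be any bounded open set and $E$ any relatively closed subset of it. If $\|\psi_0\|\le1$, $\|\psi_1\|\le1$ and $\|\psi_1-\psi_0\|\le t\le1/2$, then*

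$$\|S\psi_1-S\psi_0\|\le C(p)\,\omega(t).$$

**Theorem B.** *Let $n\ge2$ and $p\ne2$, and suppose that $E$ has an interior point. There are $c>0$ and, for all sufficiently small $t$, obstacles $\psi_t,\chi_t$ of norm at most 1 such that*

$$\|\psi_t-\chi_t\|\le t,\qquad\|S\psi_t-S\chi_t\|\ge c\,\omega(t).$$

*Both families converge strongly to the same obstacle as $t\to0$. If $p<2$, $\chi_t$ is independent of $t$. If $p>2$, $\psi_t-\chi_t$ is a multiple of a fixed function of $C_0^\infty(\Omega)$.*

**Corollary of Theorems A and B.** *If $E$ has an interior point, then $m(t)\asymp\omega(t)$ on $(0,1/2]$, for every $n\ge1$ and $1<p<\infty$.*

Indeed, there is then an obstacle $U$ with $SU=U$ and $\|U\|=1$. Comparing $U$ with $(1-t)U$ gives $m(t)\ge t$, which covers the cases left out of Theorem B.

*Remark 2.1.* For $p>2$, the last assertion of Theorem B shows that measuring the difference of the obstacles in a $C^k$ norm does not improve the modulus.

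## 3. Proof of Theorems A and B

### 1. *Proof of Theorem A*

Put $\varphi=\psi_1-\psi_0$. We include the standard estimate for completeness.

**Lemma 3.1.** *Let $f,\psi_0,\psi_1$ have norm at most 1, and let $u_i=S_f\psi_i$. Then $\|u_1-u_0\|\lesssim\|\varphi\|^{\min(p/2,2/p)}$. If $p\ge2$, then also*

$$\|V(\nabla u_1)-V(\nabla u_0)\|_2\lesssim\|\varphi\|.\tag{3.1}$$

*Proof.* Testing (1) with $\psi_i$ gives $\|u_i\|\lesssim1$, and $\|u_i\|\le1$ if $f=0$. Let $v=u_1-u_0$, $\Phi=A(\nabla u_1)-A(\nabla u_0)$, $W=(|\nabla u_0|+|\nabla u_1|)^{p-2}$ and $J=\int W|\nabla v|^2$. Since $u_0+\varphi\in K_{\psi_1}$ and $u_1-\varphi\in K_{\psi_0}$,

$$J\lesssim\int\Phi\cdot\nabla v\le\int\Phi\cdot\nabla\varphi.$$

If $p\ge2$, this gives $\|v\|^p\le J\lesssim\int W|\nabla\varphi|^2\lesssim\|\varphi\|^2$. If $p<2$, then $|\Phi|^{p'}\lesssim W|\nabla v|^2$, so $J\lesssim\|\varphi\|^p$. Hölder's inequality then gives $\|v\|^2\lesssim J$. ∎

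Next let $n=1$ and $f=0$, and put $y=v-\varphi$. On a component of $\{y>0\}$ the reaction of $u_1$ vanishes. There $u_1$ is affine and $u_0$ is concave, so $A(v')$ is nondecreasing. Since $y$ vanishes at the endpoints, $\int A(v')y'\le0$ over this component. The same inequality holds over each component of $\{y<0\}$. Hence $\|v\|^p\le\int A(v')\varphi'$, and $\|v\|\le\|\varphi\|$.

There remains the case $n=2$, $p>2$. By Lemma 3.1 we may assume $\psi_0,\psi_1\in C_0^\infty(\Omega)$. For $0\le s\le1$ put

$$\psi_s=\psi_0+s\varphi,\qquad u_s=S\psi_s,\qquad y_s=u_s-\psi_s,\qquad\xi_s=\nabla u_s.$$

The functions $y_s$ are continuous, and $|y_s-y_{s'}|\le2|s-s'|\sup|\varphi|$ by comparison. The function $u_s$ is $p$-harmonic off the contact set $C_s=\{x\in E:y_s(x)=0\}$.

By (3.1), the curve $s\mapsto V(\xi_s)$ is Lipschitz in $L^2$. It is therefore differentiable almost everywhere and is the integral of its derivative. We can thus choose representatives such that, for almost every $x$, the curve $s\mapsto\xi_s(x)$ is continuous, and locally absolutely continuous where it is nonzero. Let $\dot\xi_s$ be its derivative there, and zero elsewhere. Put $\Psi(g,\tau)=\min(\tau^p,g^{p-1}\tau)$.

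**Lemma 3.2.** *For almost every $s$,*

$$\int_\Omega\Psi(|\xi_s|,|\dot\xi_s|)\,dx\lesssim\frac{t^2}{\log(1/t)}.$$

*Proof.* For each $s$ we have $\xi_s=\nabla\psi_s$ almost everywhere on $C_s$. Two absolutely continuous functions have the same derivative at almost every point where they coincide. By Fubini's theorem, for almost every $s$ we therefore have $\dot\xi_s=\nabla\varphi$ almost everywhere on $C_s\cap\{\xi_s\ne0\}$. For such $s$, the contact set contributes at most $t^p$ to the integral.

Fix such an $s\in(0,1)$ at which both $y_s$ and $V(\xi_s)$ are differentiable in $L^2$. It remains to consider the open set $G=\{x\in\Omega\setminus C_s:\nabla u_s\ne0\}$. Define $g$ and $a$ on $G$ by (1.8), with $u=u_s$. Let $\mathcal L$ be the Hilbert space of fields on $G$ with squared norm $\int_Gg^{p-2}aY\cdot Y$. Let $\mathcal H$ be the closure in $\mathcal L$ of the gradients of functions of $C_0^\infty(G)$.

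The quotients $w_h=(y_{s+h}-y_s)/h$ converge in $L^2$ to a function $w$. The quotients $(\xi_{s+h}-\xi_s)/h$ converge to $\dot\xi_s$ in measure on $G$. By (0.1),

$$g^{(p-2)/2}|\xi_{s+h}-\xi_s|\lesssim|V(\xi_{s+h})-V(\xi_s)|,$$

so Vitali's convergence theorem shows that they converge in $\mathcal L$. Hence $w\in H^1_{\rm loc}(G)$, and $\nabla w_h\to\nabla w=\dot\xi_s-\nabla\varphi$ in $\mathcal L$. We claim that $-\nabla w$ is the orthogonal projection of $\nabla\varphi$ on $\mathcal H$.

First let $\zeta\in C_0^\infty(G)$. For small $|h|$ its support misses $C_{s+h}$, so $\int(A(\xi_{s+h})-A(\xi_s))\cdot\nabla\zeta=0$. The quotients $(A(\xi_{s+h})-A(\xi_s))/h$ are bounded in $L^{p'}$, by (0.1) and (3.1), and converge in measure on $G$ to $g^{p-2}a\dot\xi_s$. Thus $\nabla w+\nabla\varphi$ is orthogonal to $\mathcal H$.

Next we observe that $\nabla z\in\mathcal H$ whenever $z\in W_0^{1,p}(\Omega)$ vanishes on $C_s$. Such a $z$ is continuous and belongs to $W_0^{1,p}(\Omega\setminus C_s)$. By Hölder's inequality it is therefore enough to treat $z\in C_0^\infty(\Omega\setminus C_s)$. Discard the components of $\Omega\setminus C_s$ on which $u_s$ is constant. The rest of the support contains finitely many critical points of $u_s$. These can be removed by logarithmic cutoffs, since $g$ is locally bounded.

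For $h>0$ we have $w_{-h}\le0\le w_h$ on $C_s$. Hence $z_h=\max(w_{-h},0)+\min(w_h,0)$ vanishes there, and

$$\nabla z_h=1_{\{w_{-h}>0\}}\nabla w_{-h}+1_{\{w_h<0\}}\nabla w_h\in\mathcal H.$$

These fields converge to $\nabla w$ in $\mathcal L$, because $w_{\pm h}\to w$ in measure and $\nabla w=0$ almost everywhere on $G\cap\{w=0\}$. So $\nabla w\in\mathcal H$, and the claim follows.

Exhaust $G$ by an increasing sequence of relatively compact open sets $G_j$. Let $w^j\in H_0^1(G_j)$ be the solutions considered in Proposition 1.2. By the claim, $\nabla w^j\to\nabla w$ in $\mathcal L$. Fatou's lemma shows that (1.9) holds for $w$. Finally, $\Psi(g,|\dot\xi_s|)\lesssim\Psi(g,|\nabla w|)+|\nabla\varphi|^p$. ∎

To finish, fix $x$ and suppose that $\delta=|\xi_1(x)-\xi_0(x)|>0$. One endpoint of the curve $\xi_s(x)$ has modulus at least $\delta/2$, and the curve leaves the disc of radius $\delta/4$ about it. So there is an interval on which $|\xi_s|\ge\delta/4$ and $\int|\dot\xi_s|\,ds\ge\delta/4$. The part of this interval where $|\dot\xi_s|\ge\delta/8$ carries at least $\delta/8$ of the integral, and on that part $\Psi\ge(\delta/8)^{p-1}|\dot\xi_s|$. Therefore

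$$|\xi_1-\xi_0|^p\le8^p\int_0^1\Psi(|\xi_s|,|\dot\xi_s|)\,ds.$$

Integration in $x$ and Lemma 3.2 complete the proof of Theorem A. ∎

### 2. *Proof of Theorem B*

Constants may now depend on $n,p,\Omega,E$. After a translation and a dilation, we may assume that the unit ball $B$ lies in $E$. By homogeneity, it suffices to produce obstacles with bounded norms.

Let $R=\sup_\Omega|x|$, and let $\Gamma=S\chi$ for some $\chi\in W_0^{1,p}(\Omega)$ with $\chi\ge R$ on $B$. We choose the dilation so that $\overline B\subset\Omega$, which makes this possible. The function $\theta=\min(\Gamma,R-|x_1|)$ is a $p$-supersolution in $W_0^{1,p}(\Omega)$. Put $U=S\theta$. Then $SU=U$, and $U=\theta$ on $E$, so

$$U=R-|x_1|\quad\text{on }B.$$

In $B$, the reaction $\mu_0$ of $U$ is twice the surface measure on $P=B\cap\{x_1=0\}$. In particular it vanishes on $B^+=B\cap\{x_1>0\}$.

Fix a closed cube $Q\subset B^+$ and $\varphi\in C_0^\infty(B^+)$ with $0\le\varphi\le1$ and $\varphi=1$ on $Q$. Divide $Q$ into $N$ congruent cubes $Q_i$ with centres $z_i$. The number $Nr^n$ will be small, so that $B(z_i,4r)\subset Q_i$. For $0<\varepsilon\le1$ let

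$$\beta(x)=\varepsilon\sum_i\min\big(1,(2-|x-z_i|/r)_+\big),\qquad\text{so that}\quad\|\beta\|^p\lesssim N\varepsilon^pr^{n-p}.$$

Since $\varepsilon\varphi-\beta$ is nonnegative and supported in $B^+$,

$$S(U+\beta-\varepsilon\varphi)=U=SU.\tag{3.2}$$

Let $u=S(U+\beta)$, with reaction $\mu$, and put $v=u-U$. By comparison $0\le v\le\varepsilon$, and so $v=\varepsilon$ on the balls $B(z_i,r)$. Let $M=\mu(\operatorname{supp}\beta)$. Finally, put $\kappa(r)=r^{2-n}$ if $n\ge3$, and $\kappa(r)=\log(1/r)$ if $n=2$.

**Lemma 3.3.** *Suppose that $r$ is small and $N\ge\kappa(r)$. If $p<2$, suppose also that $Nr^{n-p}\ge\varepsilon^{2-p}$. Then $M\gtrsim\varepsilon$.*

*Proof.* Since $\langle\mu,v-\beta\rangle=0$, we have

$$\int(A(\nabla u)-A(\nabla U))\cdot\nabla v+\langle\mu_0,v\rangle=\langle\mu,\beta\rangle\le\varepsilon M.\tag{3.3}$$

Put $\Theta(\tau)=(1+\tau)^{p-2}\tau^2$. As $|\nabla U|=1$ on $B$, it follows that

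$$\int_B\Theta(|\nabla v|)+\int_Pv\lesssim\varepsilon M.\tag{3.4}$$

The mean $\bar v$ of $v$ on $B$ satisfies $\bar v\lesssim\int_Pv+\int_B|\nabla v|$. Moreover $|v(x)-\bar v|\lesssim\int_B|\nabla v(y)||x-y|^{1-n}dy$ for almost every $x\in B$. Average this over the union of the balls $B(z_i,r)$. The $i$-th ball contributes a kernel $\lesssim N^{-1}(r+|y-z_i|)^{1-n}$, which for $y\notin Q_i$ is $\lesssim\int_{Q_i}|x-y|^{1-n}dx$. Hence

$$\varepsilon^2\lesssim\int_B|\nabla v|\,\varepsilon h+\int_Pv,\qquad h(y)=1+\frac1N\sum_i1_{Q_i}(y)\,(r+|y-z_i|)^{1-n}.\tag{3.5}$$

Direct integration gives $\int_B(\varepsilon h)^2\lesssim\varepsilon^2(1+\kappa(r)/N)\lesssim\varepsilon^2$. If $p<2$, it also gives

$$\int_B(\varepsilon h)^{p'}\lesssim\varepsilon^{p'}\big(1+(Nr^{n-p})^{1-p'}\big)\lesssim\varepsilon^2.$$

By Young's inequality, $\tau y\le C_\delta\Theta(\tau)+\delta y^2$ if $p>2$, and $\tau y\le C_\delta\Theta(\tau)+\delta(y^2+y^{p'})$ if $p<2$. Thus (3.4) and (3.5) give $\varepsilon^2\le C_\delta'\varepsilon M+C\delta\varepsilon^2$. Choose $\delta$ small. ∎

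*The case $p<2$.* Take $r=\varepsilon^2$, and let $N$ be the least $n$-th power of an integer with $N\ge\varepsilon^{2-p}r^{p-n}$. As $\varepsilon\to0$ we have $Nr^n\to0$ and $N/\kappa(r)\to\infty$, so Lemma 3.3 applies. By (0.1), $|A(\nabla u)-A(\nabla U)|\lesssim|\nabla v|$ on $B$. Hence

$$\varepsilon\lesssim M\le\langle\mu-\mu_0,\varphi\rangle\lesssim\int_B|\nabla v|\lesssim\|v\|.$$

The obstacles $U+\beta$ and $U$ are at distance $\lesssim\varepsilon^{2/p}$. Taking $\varepsilon$ to be a small multiple of $t^{p/2}$ proves the theorem in this case.

*The case $p>2$.* Take $\varepsilon=r^{n-1}\kappa(r)$, and let $N$ be the least $n$-th power of an integer with $N\ge\kappa(r)$. The set $T=\bigcup B(z_i,3r)$ has measure $|T|\asymp Nr^n\asymp\varepsilon r$, which tends to zero with $r$. Test $\mu-\mu_0$ with a nonnegative function that equals 1 on $\operatorname{supp}\beta$, vanishes outside $T$, and has gradient at most $1/r$. By Lemma 3.3,

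$$\varepsilon r\lesssim\int_T|A(\nabla u)-A(\nabla U)|.\tag{3.6}$$

The integrand is $\lesssim|\nabla v|+|\nabla v|^{p-1}\le\delta+C_\delta|\nabla v|^p$. Choosing $\delta$ small, we find $\|v\|^p\gtrsim\varepsilon r$.

If $n\ge3$, then $\varepsilon r=\varepsilon^2$. If $n=2$, then $\varepsilon=r\log(1/r)$ and $\varepsilon r\asymp\varepsilon^2/\log(1/\varepsilon)$. In both cases $\|v\|\gtrsim\omega(\varepsilon)$, and $\|\beta\|\to0$ as $r\to0$.

By (3.2), $v$ is the difference of the solutions for the obstacles $U+\beta$ and $U+\beta-\varepsilon\varphi$. These obstacles differ by $\varepsilon\varphi$, and every small value of $\varepsilon$ occurs. Taking $\varepsilon$ to be a small multiple of $t$ completes the proof. ∎

## 4. Non-Zero Loads

The proof of Proposition 1.2 uses the equation $\Delta_pu=0$ through (1.1). The following theorem shows that the logarithm in (2) cannot be retained uniformly over any neighbourhood of the zero load.

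**Theorem C.** *Let $n=2$ and $p>2$, and suppose that $E$ has an interior point. There are $c>0$ and, for all sufficiently small $t$, loads $f_t$ and obstacles $\psi_t,\chi_t$ of norm at most 1 such that $f_t\to0$ strongly as $t\to0$ and*

$$\|\psi_t-\chi_t\|\le t,\qquad\|S_{f_t}\psi_t-S_{f_t}\chi_t\|\ge c\,t^{2/p}.$$

Together with Lemma 3.1 and Theorem B, this settles the problem with loads when $n\ge2$ and $E$ has an interior point. The modulus of continuity that holds uniformly over all loads of norm at most 1 has exact order $t^{\min(p/2,2/p)}$.

*Proof.* We keep the notation of the last subsection. Let $N$ be the least square with $N\ge\log(1/r)$, and let $\varepsilon=r(\log1/r)^{-1/(p-2)}$. Thus $N\asymp(r/\varepsilon)^{p-2}$. Choose $\zeta\in C_0^\infty(B_4)$ equal to 1 on $B_3$, and put

$$\tilde U(x)=U(x)-\sum_i\zeta\Big(\frac{x-z_i}r\Big)\big(U(x)-U(z_i)\big),\qquad f=-\Delta_p\tilde U+\Delta_pU.$$

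The function $\tilde U$ is constant on each disc of $T$. It equals $U$ outside $T'=\bigcup B(z_i,4r)$, and its gradient is uniformly bounded on $T'$. Hence $\tilde U\to U$ and $f\to0$ strongly as $r\to0$. Also $\|\beta\|^p\lesssim\varepsilon^2$.

Since $-\Delta_p\tilde U-f=\mu_0$, we have

$$S_f(\tilde U+\beta-\varepsilon\varphi)=\tilde U=S_f\tilde U.$$

Let $u=S_f(\tilde U+\beta)$ and $v=u-\tilde U$, and define $M$ from the reaction of $u$ as before. Again $0\le v\le\varepsilon$, and (3.3) and (3.5) hold with $\tilde U$ in place of $U$. Instead of (3.4) we obtain

$$\int_{B\setminus T'}|\nabla v|^2+\int_{T'}|\nabla v|^p+\int_Pv\lesssim\varepsilon M.$$

We still have $\int_B(\varepsilon h)^2\lesssim\varepsilon^2$. On $T'$ we have $\varepsilon h\lesssim\varepsilon/(Nr)\asymp(\varepsilon/r)^{p-1}$, and so

$$\int_{T'}(\varepsilon h)^{p'}\lesssim Nr^2(\varepsilon/r)^p\asymp\varepsilon^2.$$

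Apply Young's inequality in (3.5), with exponent 2 on $B\setminus T'$ and exponent $p$ on $T'$. It gives $M\gtrsim\varepsilon$. Therefore (3.6) holds with $\tilde U$ in place of $U$. Since $\nabla\tilde U=0$ on $T$ and $|T|\asymp r^p\varepsilon^{2-p}$,

$$\varepsilon r\lesssim\int_T|\nabla v|^{p-1}\lesssim r\,\varepsilon^{(2-p)/p}\,\|v\|^{p-1}.$$

Thus $\|v\|\gtrsim\varepsilon^{2/p}$, while the two obstacles differ by $\varepsilon\varphi$. We conclude by homogeneity, taking $\varepsilon$ to be a small multiple of $t$. ∎
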